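# A Sharp Threshold for the M-Step of Non-Parametric EM on Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The M-step of Davidson and Ravi's non-parametric EM algorithm deletes observed sensor nodes to lower an Ising energy, while keeping every missing node connected to an observed one. They proved that finding the best deletion is **NP**-hard. Generalized EM needs only some deletion that lowers the energy, and we determine when one can be found efficiently. Suppose the network has $N_c$ conflict edges and $N_a$ agreement edges, and each connected region of missing nodes has at most $f\ge2$ observed neighbors. We give a polynomial time algorithm that lowers the energy whenever a decrease of more than

$$\theta_f=\min\{N_c/2,\ (1/2-1/f)N_c+N_a/f,\ (1-1/f)N_a\}$$

is possible. Under the Unique Games Conjecture, this threshold is optimal for every $f\ge 2$ and every fixed proportion of conflict edges. If it is lowered by any constant fraction of the edges, finding even a one-unit decrease is **NP**-hard under Turing reductions, on graphs of bounded degree whose labels come from the E-step. Without the conjecture, we show that deciding whether the energy can be lowered is **NP**-complete for every $f\ge2$, and that the threshold is optimal in the limit $f\to\infty$.

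**Keywords:** Sensor Networks, Missing Values, Generalized EM, Node Deletion, Hardness of Approximation.

## 1 Introduction and Motivation

Readings from low-cost sensor networks are often lost or corrupted, and they must be filled in before the data can be mined. Davidson and Ravi [4] proposed an EM algorithm for this task in which the model is the network graph itself. The E-step labels the missing nodes by computing a minimum cut. The M-step deletes observed nodes so as to minimize the energy. Their Theorem 5.1 states that the problem solved by the M-step, called MEND, is **NP**-complete. They therefore use generalized EM, in which any decrease of the energy is accepted, and look for one among sets of at most $k$ nodes. A later manuscript of Davidson [3] considers further classes of graph models.

That theorem concerns only exact optimization, so it leaves open whether a generalized M-step can always be carried out efficiently. Its hard instances also give all observed nodes one label and all missing nodes the other, which the E-step would never do. We know of no later result on approximating MEND or on the complexity of the generalized M-step.

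In this paper we locate the point at which the generalized M-step becomes tractable. The answer depends on the *width* $f$ of an instance, which is the largest number of observed nodes bordering one region of missing nodes. As a fraction of the number of edges, the worst-case threshold is $\max\{1/4,(f-1)/(3f)\}$ for $f\ge2$. At width one, MEND can be solved exactly. All of our hard instances carry the labels that the E-step produces.

The lower bound for each fixed $f$ assumes Khot's Unique Games Conjecture (UGC) [12]. A recent preprint [19] presents a proof of the conjecture, which would remove this assumption. We keep it as an explicit hypothesis wherever it is used.

The closest technical work concerns vertex cover in hypergraphs [2, 6, 7, 11, 15] and, more generally, linear objectives under strict constraints [16]. Those results exclude large independent sets. We must exclude improving sets of every size, since a single one would let the M-step proceed. Our covering constraints and their decoding (Lemma 5.5) are those of Khot and Regev [15], who built on Dinur and Safra [7]. Complementary independent sets in the long code appear in Bansal and Khot [2], and noise on the long code is used as in [13]. Repeated removal of small non-expanding sets was used in [1, 20]. Our contributions are the threshold, the algorithm attaining it, and the reduction that combines these tools to match it.

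Section 2 fixes the terminology, and Section 3 states the results with sketches of the arguments. Sections 4 and 5 derive the upper and lower bounds. Section 6 lists open problems.

## 2 The M-Step for Sensor Networks

Let $G(V,E)$ be a simple graph with $m=|E|$ edges and a label from $\{+1,-1\}$ on each node. An edge is an **agreement edge** if its ends have equal labels, and a **conflict edge** otherwise. Denote these edge sets by $E_a$ and $E_c$ and their sizes by $N_a$ and $N_c$. The energy is $H(G)=N_c-N_a$. Nodes in a given set $P\subseteq V$ are **observed** and the others are **missing**.

DEFINITION 2.1. *A **hole** is a connected component $C$ of the subgraph induced by $V-P$. Its **boundary** $\partial C$, assumed nonempty, is the set of observed nodes adjacent to it. The **width** of the instance is the largest size of a boundary. A set $S\subseteq P$ is **feasible** if it contains no boundary.*

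Thus $S$ is feasible exactly when every missing node still has a path to an observed node in $G-S$. The **gain** $g(S)=H(G)-H(G-S)$ is the number of conflict edges meeting $S$ minus the number of agreement edges meeting $S$. A feasible set of positive gain is **improving**. The problem of [4] can now be stated as follows.

**Minimum Energy Node Deletion (MEND)**

*Instance:* A labeled graph $G(V,E)$ and a set $P\subseteq V$.

*Requirement:* Find a feasible set of maximum gain.

We write $g^*\ge0$ for this maximum. A generalized M-step asks only for an improving set.

An instance is **consistent** if each neighbor of each missing node is observed and has the same label as that node. The labels of a consistent instance are the unique output of the E-step, and they remain so after any feasible deletion.

For $1/2\le p\le1$, define

$$\Theta_p(u,v)=\min\{u/2,\ (p-1/2)u+(1-p)v,\ pv\}. \tag{2.1}$$

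Put $\theta_f=\Theta_{1-1/f}(N_c,N_a)$ for $f\ge2$, and $\theta_\infty=\Theta_1(N_c,N_a)=\min\{N_c/2,N_a\}$.

## 3 Our Results

The following is our main theorem.

THEOREM 3.1. *Let $f\ge2$.*

*(a) Given an instance of width at most $f$ and maximum degree $\Delta$, one can find in polynomial time a feasible set $S$ with*
$$g(S)\ge\frac{g^*-\theta_f}{\Delta+2}.$$
*In particular, $S$ is improving whenever $g^*>\theta_f$.*

*(b) Assume UGC. For every rational $\rho\in(0,1)$ and every $\varepsilon>0$ there is a $\Delta$ such that the following task is **NP**-hard under Turing reductions. Given a consistent instance of width at most $f$ and maximum degree at most $\Delta$, with*
$$|N_c/m-\rho|\le\varepsilon,\qquad g^*>0,\qquad g^*\ge\theta_f-\varepsilon m,$$
*find an improving set.*

As a function of $N_c/m$, the ratio $\theta_f/m$ is piecewise linear, with values $1/4$ at $1/2$ and $(f-1)/(3f)$ at $2/3$. Its maximum is the larger of these two values.

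The next theorem does not use UGC. Let $\kappa_2=1-1/\sqrt2$, $\kappa_3=2-\sqrt2$, and $\kappa_f=1-1/f$ for $f\ge4$.

THEOREM 3.2. *(a) MEND is solvable in polynomial time on instances of width at most one. On any instance with $g^*>\theta_\infty$, some single node forms an improving set.*

*(b) Let $f\ge2$, let $\rho\in(0,1)$ be rational, and let $\varepsilon>0$. For consistent instances of width at most $f$ with $|N_c/m-\rho|\le\varepsilon$, it is **NP**-hard to distinguish the case $g^*=0$ from the case in which $g^*>0$ and $g^*\ge\kappa_f^2\theta_\infty-\varepsilon m$.*

Taking the energy bound to be $H(G)-1$, part (b) implies Theorem 5.1 of [4]. Since $\kappa_f\to1$, it also shows that $\theta_\infty$ is the exact threshold when the width is unrestricted.

Finally, the trivial bounds $0\le g^*\le N_c$ cannot be narrowed by a constant fraction of $m$.

THEOREM 3.3. *Assume UGC. For every rational $\rho\in(0,1)$ and every $\varepsilon>0$ there is a $\Delta$ with the following property. For consistent instances of width at most two and maximum degree at most $\Delta$, with $|N_c/m-\rho|\le\varepsilon$, it is **NP**-hard to distinguish $g^*\ge N_c-\varepsilon m$ from $g^*\le\varepsilon m$.*

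Hence, assuming UGC and **P** $\neq$ **NP**, the denominator in Theorem 3.1(a) cannot be replaced by a constant.

### 3.1 The Algorithm - A Sketch

For $x\in[0,1]^V$, let

$$\Phi(x)=\sum_{\{u,v\}\in E_c}\min\{1,x_u+x_v\}-\sum_{\{u,v\}\in E_a}\max\{x_u,x_v\}.$$

This function is concave and piecewise linear, and it equals $g(S)$ at the indicator vector of $S$. Our relaxation is the linear program

$$\max\ \Phi(x)\quad\text{subject to}\quad x\in[0,1]^V,\quad x_v=0\ \ (v\notin P),\quad \sum_{v\in\partial C}(1-x_v)\ge1\ \ (C\text{ a hole}). \tag{3.2}$$

Its optimum is at least $g^*$. Call an observed node $v$ **free** if $\{v\}$ is feasible. Every solution of (3.2) vanishes outside the free nodes.

The algorithm in Figure 1 treats the part of $x$ above $1-1/f$ by threshold rounding, as in [10]. We will bound the value of the remaining part by $\theta_f$ plus the gains of single nodes.

---

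**Input:** An instance of width at most $f$ and maximum degree $\Delta$.

**Output:** A feasible set.

**Algorithm:**

1. Compute an optimal solution $x$ of (3.2).
2. For $1-1/f\le\tau\le1$, let $S_\tau^+$ and $S_\tau^-$ be the sets of nodes with $x_v>\tau$ and with label $+1$ and $-1$ respectively.
3. Greedily color the free nodes having $g(\{v\})>0$ with $\Delta+1$ colors, so that adjacent nodes get different colors and no color class contains a boundary.
4. Return a set of largest gain among $\emptyset$, the sets of Step 2 and the color classes.

Figure 1: Algorithm for the generalized M-step.

---

### 3.2 The Reduction - A Sketch

We build networks in which the relevant nodes have slightly fewer conflict edges than agreement edges. An improving set must then keep a noticeable share of its agreement edges inside itself. We show that such a set, however small, yields a partial solution to a unique game on some group of variables. We make the nodes representing those variables undeletable and ask for another improving set. Once a constant fraction of the variables has been treated, the partial solutions certify that the game does not have very small value.

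## 4 Derivation of the Algorithm

Let $\beta$ be the sum of $\max\{0,g(\{v\})\}$ over all free nodes $v$.

LEMMA 4.1. *Let $1/2\le p\le1$, and let $y\in[0,p]^V$ vanish outside the free nodes. Then $\Phi(y)\le\Theta_p(N_c,N_a)+\beta$.*

**Proof:** Fix $\alpha\in[0,p/2]$. Put $\omega_v=y_v/2+\alpha$ for free nodes and $\omega_v=0$ otherwise. Since $0\le\omega_v\le1$,

$$\beta\ge\sum_v\omega_v\,g(\{v\})=\sum_{E_c}(\omega_u+\omega_v)-\sum_{E_a}(\omega_u+\omega_v).$$

Therefore

$$\Phi(y)-\beta\le\sum_{E_c}\big(\min\{1,y_u+y_v\}-\omega_u-\omega_v\big)+\sum_{E_a}\big(\omega_u+\omega_v-\max\{y_u,y_v\}\big).$$

An agreement edge contributes at most $2\alpha$. A conflict edge contributes at most $1/2-2\alpha$, $p/2-\alpha$ or $0$, according as two, one or none of its ends are free. Hence

$$\Phi(y)-\beta\le 2\alpha N_a+\max\{1/2-2\alpha,\ p/2-\alpha,\ 0\}\,N_c.$$

The choices $\alpha=0$, $(1-p)/2$ and $p/2$ give the three terms of (2.1). ■

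**Proof of Theorem 3.1(a):** Let $p=1-1/f$, and let $\Gamma\ge0$ be the gain of the returned set.

Step 2 produces $O(|V|)$ distinct sets. They are feasible, because a boundary inside one of them would have $\sum(1-x_v)<f\cdot(1/f)=1$.

Step 3 succeeds because each edge at the node $v$ being colored forbids at most one color. An edge to an observed node forbids that node's color. An edge into a hole $C$ forbids the common color of $\partial C-\{v\}$, if there is one; this set is nonempty since $v$ is free. No edge joins two nodes of the same class, so the gains of the classes add up to $\beta$. Thus $\beta\le(\Delta+1)\Gamma$.

Write $y_v=\min\{x_v,p\}$ and $z_v=x_v-y_v$. For every edge,

$$\max\{x_u,x_v\}=\max\{y_u,y_v\}+\max\{z_u,z_v\},$$
$$\min\{1,x_u+x_v\}\le\min\{1,y_u+y_v\}+z_u+z_v.$$

The ends of a conflict edge have different labels and those of an agreement edge have the same label. Consequently,

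$$\Phi(x)-\Phi(y)\le\sum_{E_c}(z_u+z_v)-\sum_{E_a}\max\{z_u,z_v\}=\int_p^1\big(g(S^+_\tau)+g(S^-_\tau)\big)\,d\tau\le2(1-p)\Gamma\le\Gamma.$$

By Lemma 4.1, $g^*\le\Phi(x)\le\theta_f+\beta+\Gamma\le\theta_f+(\Delta+2)\Gamma$. ■

**Proof of Theorem 3.2(a):** At width at most one, every set of free nodes is feasible. Let $x$ be optimal for (3.2) and choose $\tau\in(0,1)$ uniformly. Delete the $+1$ nodes with $x_v>\tau$ and the $-1$ nodes with $x_v>1-\tau$. A conflict edge is met with probability $\min\{1,x_u+x_v\}$, and an agreement edge with probability $\max\{x_u,x_v\}$. The expected gain is $\Phi(x)\ge g^*$, so one of the $O(|V|)$ possible outcomes is optimal. (This is the classical switching argument for quadratic functions; see [9].)

For the second statement, apply Lemma 4.1 with $p=1$ to the indicator vector of an optimal set. If $g^*>\theta_\infty$, then $\beta>0$. ■

Thus the heuristic of [4] with $k=1$ attains the threshold $\theta_\infty\le m/3$. No fixed $k$ improves the constant $1/3$, even at width one. To see this, call an observed node **locked** if it has a pendant missing neighbor with the same label. A locked node belongs to no feasible set. Join every node of a clique of $n$ observed $+1$ nodes to the same $n-1-k$ locked $-1$ nodes. Deleting $s$ clique nodes has gain $s((s-1)/2-k)$. This is negative for $1\le s\le k$, but equals $(1/3-o(1))m$ for $s=n$.

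## 5 Derivation of the Hardness Results

Throughout this section, $\eta\in(0,1/10)$ is a small rational number. Constants hidden in $O(\eta)$ are absolute.

### 5.1 Graph Theoretic Preliminaries

DEFINITION 5.1. *A **template** consists of a finite set $Z$, a family $\mathcal H$ of nonempty subsets of $Z$ of size at most $f$, and a symmetric positive semidefinite matrix $M$ indexed by $Z$, with nonnegative integer entries and all row sums equal to $D\ge1$. A set $I\subseteq Z$ is **independent** if it contains no member of $\mathcal H$. Let*
$$\mu(I)=\frac{|I|}{|Z|},\qquad \operatorname{stay}(I)=\frac{\mathbf 1_I^{T}M\mathbf 1_I}{D|Z|}.$$
*We call $I$ **sticky** if $\operatorname{stay}(I)>\eta\mu(I)$.*

Suppose each point of $Z$ lies in at most $h$ members of $\mathcal H$. Let $K$ be the least prime that is at least $\max\{D,\,9/\eta^2,\,h/\eta\}$. Put

$$L=DK,\qquad n=|Z|K^2,\qquad c=\lfloor(1-\eta)L\rfloor.$$

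Then $h\le\eta L$ and $(1-2\eta)L\le c\le K^2$.

We turn the template into a simple graph called a **block**, all of whose nodes have the same label.

(a) The observed nodes, called **core nodes**, are the $n$ elements of $Z\times\mathbb F_K^2$. The sets $\{z\}\times\mathbb F_K^2$ are **clouds**, and the sets $Z\times\{(i,j)\}$ are **layers**.

(b) Distinct nodes $(z,i,j)$ and $(z',i',j')$ are joined by a **core edge** if the residue of $j+j'-ii'$ modulo $K$ lies in $\{0,\dots,M_{zz'}-1\}$. Every core node has $L$ or $L-1$ core edges.

(c) For each layer and each member of $\mathcal H$, there is a missing node adjacent to the copy of that member in that layer. This adds at most $hn\le\eta Ln$ edges.

A set of core nodes is feasible exactly when its trace on every layer, viewed as a subset of $Z$, is independent.

LEMMA 5.1. *(a) If no trace of a set $S$ of core nodes is sticky, then at least $(1-\eta)L|S|$ core edges meet $S$.*

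*(b) For $I\subseteq Z$, at most $Ln(\mu(I)-\operatorname{stay}(I)/2)$ core edges meet $I\times\mathbb F_K^2$.*

**Proof:** Let $B_r$ be the $0/1$ matrix on $\mathbb F_K^2$ of the relation $j+j'-ii'=r$. This is the familiar polarity graph of an affine plane. It is symmetric with row sums $K$, and counting common neighbors gives $B_r^2=K\,\mathrm{Id}+J-J'$. Here $J$ is the all-ones matrix and $J'$ is the positive semidefinite matrix of the relation $i=i'$. Hence $\|B_r-J/K\|\le\sqrt K$.

Let $A$ be the matrix whose $(z,z')$ block is $\sum_{r<M_{zz'}}B_r$. Apart from loops, it is the adjacency matrix of the core edges.

For (a), let $k_z$ be the number of nodes of $S$ in the cloud of $z$. Then

$$\mathbf 1_S^TA\mathbf 1_S\le\sum_{z,z'}M_{zz'}\Big(\frac{k_zk_{z'}}K+\sqrt{Kk_zk_{z'}}\Big)\le\frac{k^TMk}{K}+D\sqrt K\,|S|.$$

The vector $k$ is the sum of the indicator vectors of the $K^2$ traces $I$. Since $M$ is positive semidefinite and no trace is sticky,

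$$k^TMk\le K^2\sum_I\mathbf 1_I^TM\mathbf 1_I\le\eta K^2D|S|.$$

So at most $(\eta+K^{-1/2})L|S|/2$ core edges lie inside $S$. The number meeting $S$ is therefore at least

$$(L-1)|S|-(\eta+K^{-1/2})L|S|/2\ge(1-\eta)L|S|,$$

where we used $1/L\le K^{-1/2}\le\eta/3$.

For (b), the set $S=I\times\mathbb F_K^2$ has $\mathbf 1_S^TA\mathbf 1_S=Ln\operatorname{stay}(I)$. If $S$ carries $l$ loops, the number of core edges meeting it is $L|S|-l-(Ln\operatorname{stay}(I)-l)/2$. ■

Our instances are disjoint unions of four types of gadget. The second type uses a permutation $\sigma$ of $Z$.

1. A $+1$ block, each of whose clouds is joined to $K^2$ new locked $-1$ nodes by a $c$-regular bipartite graph.
2. A $+1$ block and a $-1$ block. For each $z$, cloud $z$ of the first is joined to cloud $\sigma(z)$ of the second by a $c$-regular bipartite graph.
3. A $c$-regular bipartite graph between $n$ locked $+1$ nodes and $n$ locked $-1$ nodes.
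4. $Ln$ disjoint edges between observed $+1$ nodes.

Every such union is consistent and has width at most $f$. Its maximum degree is bounded in terms of $f,D,h$ and $\eta$. Up to errors $O(\eta)$, the pairs $(N_c,N_a)/(Ln)$ for the four types are

$$(1,1/2),\qquad(1,1),\qquad(1,0),\qquad(0,1). \tag{5.3}$$

LEMMA 5.2. *(a) If $S$ is improving in a union of gadgets, then its trace on some layer of some block is a sticky independent set.*

*(b) If $I$ is independent, a gadget of type 1 has a feasible set of gain at least $Ln(\operatorname{stay}(I)/2-3\eta)$. If also $\sigma(I)\cap I=\emptyset$, a gadget of type 2 has one of gain at least $Ln(\operatorname{stay}(I)-6\eta)$.*

**Proof:** (a) Let $S$ contain $s$ core nodes. It contains no locked node, so it meets at most $cs\le(1-\eta)Ls$ conflict edges. If no trace were sticky, Lemma 5.1(a) would give $g(S)\le0$. All traces are independent because $S$ is feasible.

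(b) Delete $I\times\mathbb F_K^2$ from each block of the gadget. This removes $cn\mu(I)$ conflict edges per block. In type 2, no edge is counted twice, since $\sigma(I)\cap I=\emptyset$. By Lemma 5.1(b), it removes at most $Ln(\mu(I)-\operatorname{stay}(I)/2+\eta)$ agreement edges per block. Now use $c\ge(1-2\eta)L$. ■

Suppose $\alpha_1,\dots,\alpha_4\ge0$ are rational, have sum at most one, and combine the four vectors (5.3) into $(\rho,1-\rho)$. Let $k$ be a common denominator. The **$\alpha$-mixture** is the union of $k\alpha_i$ gadgets of type $i$, for $i=1,\dots,4$. It satisfies

$$m=(1+O(\eta))kLn,\qquad N_c/m=\rho+O(\eta). \tag{5.4}$$

### 5.2 Hardness Without Unique Games

We use the following result. For every $f\ge2$ and $\eta>0$, it is **NP**-hard to distinguish $f$-uniform hypergraphs with an independent set of density at least $\kappa_f-\eta$ from those in which every independent set has density at most $\eta$. For $f=2$ this is a consequence of the 2-to-2 Games Theorem [14]. For $f\ge3$ it is Theorem 4.1 of [11]. Vertex weights are removed by duplicating vertices. The older result of [6] has $1-1/(f-1)$ in place of $\kappa_f$, which already suffices for the limit $f\to\infty$.

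**Proof of Theorem 3.2(b):** Given such a hypergraph $(Z,\mathcal H)$, let $M$ be the all-ones matrix. Then $D=|Z|$ and $\operatorname{stay}(I)=\mu(I)^2$. Form the mixture with

$$\alpha_1=\min\{\rho,2-2\rho\},\qquad\alpha_2=0,\qquad\alpha_3=\rho-\alpha_1,\qquad\alpha_4=1-\rho-\alpha_1/2.$$

It has polynomial size.

If every independent set has density at most $\eta$, none is sticky, and Lemma 5.2(a) gives $g^*=0$. In the other case, Lemma 5.2(b) and (5.4) give $g^*\ge(\kappa_f^2\alpha_1/2-O(\eta))m$. Since $\alpha_1/2=\Theta_1(\rho,1-\rho)>0$, a sufficiently small $\eta$ proves the theorem. ■

### 5.3 Unique Games and Biased Measures

A unique game is a bipartite graph with a permutation of $[R]$ on each edge. A labeling of the vertices satisfies an edge if the permutation maps the left label to the right label. The value of the game is the largest fraction of edges that can be satisfied. UGC states that for all $\zeta',\gamma'>0$ there is an $R$ for which it is **NP**-hard to distinguish value at least $1-\zeta'$ from value at most $\gamma'$.

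We need a regular form. A **$d$-regular game** is a $d$-regular bipartite multigraph on $U\cup W$ with a permutation $\pi_e$ of $[R]$ on each edge. A **wedge** is an ordered pair of edges $e=(u,w)$ and $e'=(u,w')$ at the same vertex $u\in U$, possibly equal. We call $w$ and $w'$ its ends. Each end of a uniformly random wedge is uniform in $W$. The next lemma is a standard degree reduction by expanders (compare [17]), and we prove the form we use.

LEMMA 5.3. *Assume UGC. For all $\eta,\gamma>0$ there are $d$ and $R$ such that it is **NP**-hard to distinguish the following cases for $d$-regular games.*

*YES: There are $W_0\subseteq W$ with $|W_0|\ge(1-\eta)|W|$ and $\lambda:W\to[R]$ such that $\pi_e(\lambda(w))=\pi_{e'}(\lambda(w'))$ for all wedges with both ends in $W_0$.*

*NO: For every $t$ and all lists $\Lambda(w)\subseteq[R]$ of size at most $t$, the sets $\pi_e(\Lambda(w))$ and $\pi_{e'}(\Lambda(w'))$ intersect for at most a $\gamma t^2$ fraction of the wedges.*

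**Proof:** Fix $\xi>0$ with $\xi\le\sqrt\gamma/4$. There is a constant $d_0$ such that, for every $s$, one can efficiently construct a symmetric stochastic $s\times s$ matrix whose entries are multiples of $1/d_0$ and which is within $\xi$ of $J/s$ in operator norm. Powers of lazy walks on constant degree expanders, which exist for every size [5], have this property.

Start from a unique game with edge set $F$, taking $\zeta'=\eta/d_0$ and $\gamma'=\gamma/4$. Place such a matrix on the set of edges at each vertex. The left vertices define a random walk $Y_1$ on $F$, and the right vertices define a walk $Y_2$. Let $J_1$ and $J_2$ be the corresponding exact averaging operators.

Let $U$ and $W$ be copies of $F$. For each walk $w\to y\to u$ that uses $Y_1$ and then $Y_2$, counted with multiplicity, add an edge $(u,w)$ carrying the permutation of $y$. The new game is $d_0^2$-regular.

*Part 1.* Suppose a labeling satisfies a $1-\zeta'$ fraction of $F$. Give $w$ the label of its left end, and let $W_0$ consist of those $w$ whose $Y_1$-neighbors are all satisfied. Then $|W_0|\ge(1-d_0\zeta')|W|$. For $w\in W_0$ and $e=(u,w)$, the label $\pi_e(\lambda(w))$ is that of the right end of $u$. So the YES case holds.

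*Part 2.* Suppose the value is at most $\gamma'$. For $\varphi:F\to\mathbb R^R$, let $\|\varphi\|^2=\mathbb E_w|\varphi(w)|^2$. Let $\Pi$ be the isometry that permutes the coordinates of $\varphi(y)$ by the permutation of $y$. If $\varphi(w)$ is the indicator vector of $\Lambda(w)$, then $\|Y_2\Pi Y_1\varphi\|^2$ is the expected size of $\pi_e(\Lambda(w))\cap\pi_{e'}(\Lambda(w'))$ for a random wedge.

First let all lists be singletons. Then $J_1\varphi$ and $\psi=J_2\Pi J_1\varphi$ assign probability distributions on labels to the left and right vertices. The quantity $\|\psi\|^2=\langle\Pi J_1\varphi,\psi\rangle$ is the expected fraction of edges satisfied when labels are drawn independently from them. It is therefore at most $\gamma'$, and

$$\|Y_2\Pi Y_1\varphi\|\le\sqrt{\gamma'}+2\xi\le\sqrt\gamma.$$

For general lists, $\varphi$ is bounded entrywise by a sum of $t$ such functions, so the norm is at most $t\sqrt\gamma$. ■

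We next recall three facts from the analysis of Boolean functions. Let $\mu_s$ be the distribution on subsets of $[R]$ that includes each element independently with probability $s$. The influence of $i$ on a family $\mathcal A$ is the $\mu_s$-probability that exactly one of $A\cup\{i\}$ and $A-\{i\}$ lies in $\mathcal A$.

THEOREM 5.4. *(a) (Margulis–Russo; see [18].) If $\mathcal A$ is closed under supersets, then $\frac{d}{ds}\mu_s(\mathcal A)$ is the sum of the influences.*

*(b) (Friedgut [8]; see also [7].) Fix $0<q<p<1$ and $C,\xi>0$. There is a $t_0\ge1$ such that, for $s\in[q,p]$, every family whose influences sum to at most $C$ differs in $\mu_s$-measure at most $\xi$ from a family depending on at most $t_0$ coordinates.*

*(c) (Hypercontractivity; see [18, Chapter 10].) For every $Q\ge2$ there is an $r\in(1,2)$ with the following property, for all $R$. Let $y$ be uniform in $\Omega=\{0,\dots,Q-1\}^R$. Obtain $y'$ by resampling each coordinate uniformly and independently with probability $1/Q$. If $A,A'\subseteq\Omega$ have densities $a,a'$, then $\Pr[y\in A,\ y'\in A']\le(aa')^{1/r}$.*

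The following lemma is the decoding argument of Khot and Regev [15], restated for two families.

LEMMA 5.5. *Let $p=1-1/f$, $0<q<p$ and $\delta>0$. There is a $t$, independent of $R$, such that every family $\mathcal A$ with $\mu_q(\mathcal A)\ge\delta$ can be assigned a list $\Lambda(\mathcal A)\subseteq[R]$ of size at most $t$ with the following property. If $\mathcal A,\mathcal A'$ are two such families, $\pi,\pi'$ are permutations, and $\pi(\Lambda(\mathcal A))\cap\pi'(\Lambda(\mathcal A'))=\emptyset$, then there are $A_1\in\mathcal A$ and $A_2,\dots,A_f\in\mathcal A'$ with*
$$\pi(A_1)\cap\pi'(A_2)\cap\dots\cap\pi'(A_f)=\emptyset.$$

**Proof:** We may close each family under supersets, since passing to subsets preserves an empty intersection. By Theorem 5.4(a), there is an $s\in[q,p]$ at which the influences on $\mathcal A$ sum to at most $1/(p-q)$. Also $\mu_s(\mathcal A)\ge\delta$.

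By Theorem 5.4(b), $\mathcal A$ is within $\delta/(8f)$ of a family depending on a set $T$ of at most $t_0$ coordinates. That family has measure at least $\delta/2$. Conditioned on it, a random set lies outside $\mathcal A$ with probability at most $1/(4f)$. The same then holds conditioned on some assignment to $T$, and monotonicity gives

$$\Pr_{A\sim\mu_s}[A\cup T\notin\mathcal A]\le\frac1{4f}.$$

Put $a=\min\{q,1-p\}^{2t_0}$. Let $\Lambda(\mathcal A)$ consist of $T$ and all coordinates of influence at least $a/(4ft_0)$. Its size is at most $t=t_0+4ft_0/(a(p-q))$.

**Claim:** If $|T'|\le t_0$ and $T'\cap\Lambda(\mathcal A)=\emptyset$, then $\Pr_{A\sim\mu_s}[(A\cup T)-T'\notin\mathcal A]\le1/(2f)$.

**Proof of Claim:** Remove the elements of $T'$ from $A\cup T$ one at a time. At each stage the current set has distribution $\mu_s$ conditioned on the values of at most $2t_0$ coordinates, an event of probability at least $a$. So each removal changes membership in $\mathcal A$ with probability at most $1/(4ft_0)$. The claim follows.

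Now rename the coordinates of the two families by $\pi$ and $\pi'$. Their lists become disjoint. Let $(s,T)$ and $(s',T')$ be the data chosen for them, and put $s_1=s$ and $s_2=\dots=s_f=s'$.

Generate sets $B_1,\dots,B_f$ independently for each coordinate. Choose one of the $f$ sets uniformly and omit the coordinate from it. Include the coordinate in each other set $B_j$ with probability $s_j/p$. Then $B_j\sim\mu_{s_j}$, and the sets have empty intersection.

Put $A_1=(B_1\cup T)-T'$ and $A_j=(B_j\cup T')-T$ for $j\ge2$. Their intersection is still empty. By the claim and a union bound, they all lie in their respective families with probability at least $1/2$. ■

### 5.4 A Template for a Unique Game

Fix $f\ge2$ and $\eta$, and let $p=1-1/f$. Choose the remaining constants in the following order.

- $Q\ge1/\eta$ is a multiple of $2f$, and $q=p-1/Q$.
- $r$ is given by Theorem 5.4(c), and $\delta\in(0,\eta]$ is rational with $\delta^{1/r-1/2}\le\eta/2$.
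- $t$ is given by Lemma 5.5.
- $\gamma>0$ satisfies $\gamma t^2<\min\{\eta^2\delta/2,\ \delta^2\}$.
- $d$ and $R$ are given by Lemma 5.3.

Given a $d$-regular game, let $Z=W\times\Omega$. For $x\in\Omega$, put $\chi(x)=\{i:x_i<qQ\}$. If $x$ is uniform, then $\chi(x)\sim\mu_q$. Let $\sigma$ add $Q/2$ modulo $Q$ to every coordinate of $x$, leaving $w$ fixed.

**The family.** For every wedge and all $x^1,\dots,x^f\in\Omega$ with

$$\pi_e(\chi(x^1))\cap\pi_{e'}(\chi(x^2))\cap\dots\cap\pi_{e'}(\chi(x^f))=\emptyset,$$

include the set $\{(w,x^1),(w',x^2),\dots,(w',x^f)\}$. Given a set $X\subseteq W$ of **frozen** vertices, also include all singletons $\{(w,x)\}$ with $w\in X$. Call the resulting family $\mathcal H_X$. Each point lies in at most $h=2d^2Q^{Rf}+1$ members.

**The matrix.** Choose a random wedge and, independently, a pair $(y,y')$ as in Theorem 5.4(c). Define $x_i=y_{\pi_e(i)}$ and $x'_i=y'_{\pi_{e'}(i)}$, and put $z=(w,x)$ and $z'=(w',x')$. Let $D=d^2Q^{2R}$, and let $M_{zz'}$ be $D|Z|$ times the probability of the pair $(z,z')$.

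The transition probabilities from $y$ to $y'$ are multiples of $Q^{-2R}$, so $M$ has integer entries. It is symmetric, and its row sums are $D$ because $z$ is uniform. It is also positive semidefinite. Indeed, $e$ and $e'$ are independent given $u$, so for $\varphi:Z\to\mathbb R$,

$$\mathbb E[\varphi(z)\varphi(z')]=\mathbb E_u\,\mathbb E_{y,y'}[\varphi_u(y)\varphi_u(y')],\qquad\varphi_u(y)=\mathbb E_{e=(u,w)}\,\varphi(w,y\circ\pi_e).$$

The right side is nonnegative, since the resampling operator is a tensor power of a positive semidefinite matrix.

We thus have a template for each $X$, with $\operatorname{stay}(I)=\Pr[z,z'\in I]$. Both $D$ and $h$ are constants, so the resulting gadgets have bounded degree.

LEMMA 5.6. *In the YES case, if $|X|\le\eta|W|$, there are $\mathcal H_X$-independent sets $I_1$ and $I_2$ with*
$$\operatorname{stay}(I_1)\ge p-6\eta,\qquad\mu(I_2)\ge\operatorname{stay}(I_2)\ge1/2-6\eta,\qquad\sigma(I_2)\cap I_2=\emptyset.$$

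**Proof:** Put $p_1=p$ and $p_2=1/2$, and let

$$I_j=\{(w,x):\ w\in W_0-X,\ x_{\lambda(w)}<p_jQ-1\}.$$

Then $I_2\subseteq I_1$ and $\sigma(I_2)\cap I_2=\emptyset$. If $(w,x^1),(w',x^2),\dots,(w',x^f)$ lie in $I_1$ and $w,w'$ are the ends of a wedge, then the intersection in the definition of $\mathcal H_X$ contains $\pi_e(\lambda(w))=\pi_{e'}(\lambda(w'))$. So $I_1$ is independent.

In the experiment defining $M$, both ends lie in $W_0-X$ with probability at least $1-4\eta$. Given such a wedge, $x_{\lambda(w)}<p_jQ-1$ holds with probability at least $p_j-\eta$. The coordinate $\pi_e(\lambda(w))$ is resampled with probability at most $\eta$, and otherwise $x'_{\lambda(w')}=x_{\lambda(w)}$. Hence $\operatorname{stay}(I_j)\ge p_j-6\eta$. ■

For $I\subseteq Z$, let $\nu_w$ be the density in $\Omega$ of $\{x:(w,x)\in I\}$, and let $B(I)=\{w:\nu_w\ge\delta\}$. For $B\subseteq W$, let $\operatorname{wd}(B)$ be the fraction of wedges with both ends in $B$.

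LEMMA 5.7. *(a) If $I$ is sticky, then $\operatorname{wd}(B(I))>\frac{\eta\delta}2\cdot\frac{|B(I)|}{|W|}$. In particular, $B(I)$ is nonempty.*

*(b) In the NO case, let $I_1,\dots,I_l$ be $\mathcal H_\emptyset$-independent sets for which the sets $B(I_j)$ are pairwise disjoint. Then $\sum_j\operatorname{wd}(B(I_j))\le\gamma t^2$.*

**Proof:** (a) Condition on a wedge with an end outside $B(I)$. By Theorem 5.4(c), the probability that $z,z'\in I$ is at most

$$(\nu_w\nu_{w'})^{1/r}\le\delta^{1/r-1/2}\sqrt{\nu_w\nu_{w'}}\le\frac\eta2\cdot\frac{\nu_w+\nu_{w'}}2.$$

Averaging over wedges gives

$$\eta\mu(I)<\operatorname{stay}(I)\le\operatorname{wd}(B(I))+\eta\mu(I)/2.$$

Finally, $\mu(I)\ge\delta|B(I)|/|W|$.

(b) For $w\in B(I_j)$, the family $\{\chi(x):(w,x)\in I_j\}$ has $\mu_q$-measure at least $\delta$. Give $w$ the list that Lemma 5.5 assigns to this family. Give all other vertices empty lists.

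Consider a wedge with both ends in $B(I_j)$. If its two permuted lists were disjoint, Lemma 5.5 would produce a member of $\mathcal H_\emptyset$ inside $I_j$. So they intersect, and the NO case of Lemma 5.3 gives the bound. ■

### 5.5 Hardness at the Threshold

**Proof of Theorem 3.1(b):** Choose the mixture according to the following table.

| Range | $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$ | $(p\alpha_1+\alpha_2)/2$ |
|---|---|---|
| $\rho\le1/2$ | $(0,\ \rho,\ 0,\ 1-2\rho)$ | $\rho/2$ |
| $1/2<\rho\le2/3$ | $(4\rho-2,\ 2-3\rho,\ 0,\ 0)$ | $(p-1/2)\rho+(1-p)(1-\rho)$ |
| $\rho>2/3$ | $(2-2\rho,\ 0,\ 3\rho-2,\ 0)$ | $p(1-\rho)$ |

In each row, the coefficients combine the vectors (5.3) into $(\rho,1-\rho)$. The last entry is one of the terms of (2.1), so it is at least $\Theta_p(\rho,1-\rho)>0$.

Let $G_X$ be this mixture for the template with family $\mathcal H_X$. In the YES case with $|X|\le\eta|W|$, apply Lemma 5.2(b), using $I_1$ from Lemma 5.6 in the gadgets of type 1 and $I_2$ in those of type 2. Together with (5.4), this gives

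$$g^*\ge\big(\Theta_p(\rho,1-\rho)-O(\eta)\big)m\ge\theta_f-O(\eta)m.$$

Fix $\eta$ small enough that every such $G_X$ satisfies all the conditions in the theorem. The degree bound depends only on $f,\rho$ and $\varepsilon$.

Figure 2 gives the reduction. We assume nothing about the solver's answers on instances that violate the conditions.

---

**Input:** A $d$-regular game, and a solver for the task in Theorem 3.1(b).

**Output:** YES or NO.

**Procedure:**

1. Set $X=\emptyset$.
2. **while** $|X|\le\eta|W|$ **do**

   (a) Call the solver on $G_X$. If it does not return an improving set, output NO and stop.

   (b) Find a sticky trace $I$ of the returned set, as guaranteed by Lemma 5.2(a).

   (c) Add $B(I)$ to $X$.
3. Output YES.

Figure 2: Reduction from regular games to the generalized M-step.

---

The set $I$ in Step 2(b) is $\mathcal H_X$-independent, so $B(I)$ is disjoint from $X$. By Lemma 5.7(a), $B(I)$ is nonempty. There are thus at most $|W|$ iterations, each taking polynomial time.

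In the YES case, every call satisfies the conditions of the theorem, so the procedure outputs YES.

In the NO case, suppose that Step 3 is reached. The sets $B(I)$ from the iterations are pairwise disjoint and have total size greater than $\eta|W|$. By Lemma 5.7(a),

$$\sum\operatorname{wd}(B(I))>\eta^2\delta/2>\gamma t^2.$$

This contradicts Lemma 5.7(b). Hence the procedure outputs NO, and Lemma 5.3 completes the proof. ■

**Proof of Theorem 3.3:** Use the template with $f=2$ and $X=\emptyset$. Take a gadget of type 2 and remove its core edges. It now has $cn$ conflict edges and at most $2\eta Ln$ agreement edges. Form the union of $k\rho$ such gadgets and $k(1-\rho)$ gadgets of type 4, where $k$ is the denominator of $\rho$. Then (5.4) holds.

In the YES case, delete $I_2\times\mathbb F_K^2$ from every block. In each modified gadget this removes $2cn\mu(I_2)\ge(1-12\eta)cn$ conflict edges. So $g^*\ge N_c-O(\eta)m$.

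In the NO case, suppose an independent set $I$ has $\mu(I)\ge2\delta$. Then $|B(I)|\ge\delta|W|$. The ends of a wedge are independent and identically distributed given $u$, so Jensen's inequality gives $\operatorname{wd}(B(I))\ge\delta^2>\gamma t^2$. This contradicts Lemma 5.7(b). Every trace of a feasible set therefore has density below $2\delta\le2\eta$, and $g^*\le2\eta\cdot2cn\cdot k\rho=O(\eta)m$. Taking $\eta$ small proves the theorem. ■

## 6 Conclusion and Future Work

For networks of width at most $f\ge2$, a generalized M-step can be performed in polynomial time whenever the energy can be lowered by more than $\theta_f$. Assuming UGC and **P** $\ne$ **NP**, no polynomial time algorithm achieves a threshold smaller by a constant fraction of the edges. For unrestricted width, the threshold is $\min\{N_c/2,N_a\}$ assuming only **P** $\ne$ **NP**, and it is attained by the single-node rule that Davidson and Ravi distribute over the network.

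Two questions remain. First, Theorem 3.1(b) concerns finding an improving set. For merely detecting one at fixed width, our bound is the weaker one in Theorem 3.2(b), and we do not know whether detection has the same threshold $\theta_f$. Second, the hard networks in Theorem 3.1(b) have bounded degree but are not geometric. The complexity of MEND on unit disk graphs with consistent labels is not addressed here.

## References

[1] S. Arora, B. Barak and D. Steurer, "Subexponential Algorithms for Unique Games and Related Problems", *J. ACM*, Vol. 62, 2015.

[2] N. Bansal and S. Khot, "Optimal Long Code Test with One Free Bit", *Proc. FOCS 2009*.

[3] I. Davidson, "Scaling Down EM Using Graph Based Models", manuscript, University of California, Davis.

[4] I. Davidson and S. S. Ravi, "Distributed Pre-Processing of Data on Networks of Berkeley Motes Using Non-Parametric EM", *Proc. First International Workshop on Data Mining in Sensor Networks*, 2005.

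[5] I. Dinur, "The PCP Theorem by Gap Amplification", *J. ACM*, Vol. 54, 2007.

[6] I. Dinur, V. Guruswami, S. Khot and O. Regev, "A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover", *SIAM J. Computing*, Vol. 34, 2005.

[7] I. Dinur and S. Safra, "On the Hardness of Approximating Minimum Vertex Cover", *Annals of Mathematics*, Vol. 162, 2005.

[8] E. Friedgut, "Boolean Functions with Low Average Sensitivity Depend on Few Coordinates", *Combinatorica*, Vol. 18, 1998.

[9] P. Hansen and B. Simeone, "Unimodular Functions", *Discrete Applied Mathematics*, Vol. 14, 1986.

[10] D. S. Hochbaum, "Approximation Algorithms for the Set Covering and Vertex Cover Problems", *SIAM J. Computing*, Vol. 11, 1982.

[11] Karthik C. S. and D. Minzer (communicators), "Improved Multilayered PCPs and Hypergraph Vertex Cover", arXiv:2609.06775, 2026.

[12] S. Khot, "On the Power of Unique 2-Prover 1-Round Games", *Proc. STOC 2002*.

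[13] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?", *SIAM J. Computing*, Vol. 37, 2007.

[14] S. Khot, D. Minzer and M. Safra, "Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion", *Annals of Mathematics*, Vol. 198, 2023.

[15] S. Khot and O. Regev, "Vertex Cover Might Be Hard to Approximate to within $2-\varepsilon$", *J. Computer and System Sciences*, Vol. 74, 2008.

[16] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi, "On LP-Based Approximability for Strict CSPs", *Proc. SODA 2011*.

[17] D. Moshkovitz and R. Raz, "Two-Query PCP with Subconstant Error", *J. ACM*, Vol. 57, 2010.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] OpenAI, "The Unique Games Theorem", preprint, github.com/openai/math, September 2026.

[20] P. Raghavendra and T. Schramm, "Gap Amplification for Small-Set Expansion via Random Walks", arXiv:1310.1493, 2013.
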